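# A Two-Thirds Law for the Set-Valued Sensitivity of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution set of a neural network is Lipschitz-like if it moves at most in proportion to a perturbation of the training inputs. Wang, Wang and Ban pass from perturbations of one sample to perturbations of all $n$ samples, losing a factor $\sqrt n$ in the modulus. We determine how far this reduction extends to zero-loss solutions with $k$ transversal kinks, that is, vanishing preactivations. It remains valid if single samples are replaced by groups of $\lfloor 2k/3\rfloor+1$ samples. This holds unconditionally for one hidden layer, and at every depth when the joint modulus is finite. The group size is optimal at every depth whenever $k\equiv1\pmod 3$: with one sample fewer, no factor in place of $\sqrt n$ suffices. We also show that the groups that can be perturbed stably may form an arbitrary simplicial complex. Finally, for one hidden layer, deciding the Lipschitz-like property is coNP-complete when all samples move and $\Pi_2^p$-complete when only one does.

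## 1 Introduction

Sensitivity analysis asks how trained weights respond to changes in the training data. It is usually carried out one sample at a time, as with influence functions [2]. Since a network has many solutions, Wang, Wang and Ban [1] proposed to follow the whole solution set. Their model is the fully connected ReLU network of depth $H$ and width $m$,
$$
x_i^{(0)}=x_i\in\mathbb R^d,\qquad x_i^{(h)}=\sigma\big(W^{(h)}x_i^{(h-1)}\big),\qquad f(x_i,w)=a^\top x_i^{(H)},
$$
with weights $w=(W^{(1)},\dots,W^{(H)})$ and a fixed output vector $a$. The inputs are perturbed and the labels are fixed. In their zero-loss regime, the solution mapping is
$$
S(x)=\{w\mid f(x_i,w)=y_i\text{ for all } i\in I\},\qquad I=\{1,\dots,n\}.
$$

Fix $\bar w\in S(\bar x)$. Let $\kappa(K)$ be the Lipschitz modulus of $S$ at $(\bar x,\bar w)$ when only the samples in the group $K\subset I$ may move. The proof of Theorem 3 in [1] moves the samples one after another and arrives at the rule
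$$
\kappa(I)\le\sqrt n\,\max_i\kappa(\{i\}).\tag{1}
$$

This argument uses the single-sample modulus at data sets in which other samples have already moved. That matters when a preactivation vanishes at $(\bar x,\bar w)$, a case not examined in [1]. One sample can then switch a neuron and so change the sensitivity to another sample. We therefore ask: *how many samples must be perturbed together before the joint modulus is under control?*

Our contributions are the following, where $k$ is the number of vanishing preactivations.

1) We prove (1) with groups of $\lfloor2k/3\rfloor+1$ samples, for $H=1$ and for every $H$ with $\kappa(I)<\infty$. Groups of $k+1$ samples suffice without this proviso.

2) We construct examples of every depth in which groups of $\lfloor 2k/3\rfloor$ samples give no bound at all. We also realize every simplicial complex as a family of stable groups.

3) We determine the complexity of the Lipschitz-like property for $H=1$. Unless the polynomial hierarchy collapses, the single-sample question is strictly harder than the joint one.

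## 2 Preliminary knowledge

This section defines the moduli and the derivatives used to estimate them. Norms are Euclidean and $\mathbb B$ is the closed unit ball.

**Definition 1 (Group modulus).** Let $X_K=\{x\mid x_i=\bar x_i\text{ for }i\notin K\}$. The modulus $\kappa(K)\in[0,\infty]$ is the infimum of the numbers $\kappa$ for which there are neighborhoods $V$ of $\bar x$ and $U$ of $\bar w$ with
$$
S(x')\cap U\subset S(x)+\kappa\|x-x'\|\mathbb B\qquad\text{for all }x,x'\in X_K\cap V .
$$
The group $K$ is *stable* if $\kappa(K)<\infty$. We write $\kappa_q=\max_{|K|\le q}\kappa(K)$.

**Definition 2 (Kinks).** A *kink* is a pair of a sample $i$ and a hidden neuron whose preactivation vanishes at $(\bar x_i,\bar w)$. We number the kinks $1,\dots,k$ and denote their preactivations by $z_j$. The *sign vector* of a nearby point $(x,w)$ is $\tau=(\operatorname{sgn}z_j)_j\in\{-,0,+\}^k$.

A *selection* $s\in\{0,1\}^k$ replaces the ReLU at kink $j$ by multiplication by $s_j$ and keeps every other neuron in its state at $(\bar x,\bar w)$. This turns the outputs and preactivations into polynomials $f_i^s$ and $z_j^s$. Let $J^s$ be the matrix with rows $\nabla_wf_i^s(\bar x_i,\bar w)$. We call $s$ *compatible* with $\tau$ if $s_j=1$ when $\tau_j=+$ and $s_j=0$ when $\tau_j=-$.

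**Definition 3 (Limiting derivatives).** Put $\sigma_+(t)=t$, $\sigma_-(t)=0$ and $\sigma_0=\sigma$. For a data direction $\mu$ and a weight direction $v=(V^{(h)})_h$, define $F_\tau(\mu,v)\in\mathbb R^n$ by
$$
\dot x_i^{(0)}=\mu_i,\qquad \dot x_i^{(h)}=\sigma_\bullet\big(V^{(h)}\bar x_i^{(h-1)}+\bar W^{(h)}\dot x_i^{(h-1)}\big),\qquad F_{\tau,i}(\mu,v)=a^\top\dot x_i^{(H)} .
$$
Here $\bullet$ is $\tau_j$ at kink $j$, and is the sign of the preactivation at $(\bar x_i,\bar w)$ elsewhere. We write $\Phi_\tau(v)=F_\tau(0,v)$. The *cost* of sample $i$ at $\tau$ is
$$
\gamma_i(\tau)=\sup_{\mu}\ \inf\{\|v\|\mid F_\tau(\mu,v)=0\},
$$
where $\mu$ ranges over the directions with $\|\mu_i\|\le1$ and $\mu_l=0$ for $l\ne i$.

**Definition 4 (Visibility).** A sign vector is *visible* to $K$ if it occurs at points $(x,w)\in\operatorname{gph}S$ with $x\in X_K$ arbitrarily close to $(\bar x,\bar w)$.

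## 3 Lipschitz-like property from groups of samples

This section states the upper bound and the matching examples. An *instance* is a network, a data set and a weight $\bar w$ satisfying two assumptions.

**Assumption 1.** The weight $\bar w$ has zero training error, and every label is nonzero.

**Assumption 2.** For each sample $i$ and each selection $s$, the gradients $\nabla_{x_i}z_j^s(\bar x_i,\bar w)$ of the kinks of $i$ are linearly independent.

**Remark 1.** Assumption 2 says that the neuron boundaries through an input meet transversally. For $H=1$ it holds whenever the rows of $\bar W^{(1)}$ are in general position. We impose no rank condition on derivatives with respect to $w$.

**Theorem 1.** *Every instance satisfies $\kappa(I)\le\sqrt n\,\kappa_{k+1}$. If $H=1$, or if $\kappa(I)<\infty$, then*
$$
\kappa(I)\le\sqrt n\;\kappa_{\lfloor2k/3\rfloor+1}.\tag{2}
$$

Proof: see Appendix A.

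**Remark 2.** For $k=0$ this proves (1), and the factor $\sqrt n$ is optimal. Take one neuron, labels $1$ and a square invertible data matrix $X$. Then $S=X^{-1}\mathbf 1$, and $\kappa(K)$ is $\|\bar w\|$ times the operator norm of the columns of $X^{-1}$ indexed by $K$. Now let $X^{-1}=\mathrm{Id}+L\mathbf 1\mathbf 1^\top$ with $L\to\infty$.

The next theorem shows that the group size in (2) cannot be lowered. For $k=3r+1$ that size is $2r+1$.

**Theorem 2.** *Let $r\ge1$, $H\ge1$ and $m\ge2$. Among the instances of depth $H$ and width $m$ with $k=3r+1$ kinks and $n=18r+8$ samples:*

*(a) for every $M>0$ there is one with $M\kappa_{2r}<\kappa(I)<\infty$;*

*(b) there is one with $\kappa_{2r-1}<\infty$ and $\kappa(I)=\infty$.*

Proof: see Appendix B.

In (b), every group of up to about $n/9$ samples is stable, yet $S$ is not Lipschitz-like. For other values of $k$, adding one or two unused kinks shows that the group size in (2) is within two of optimal.

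Subsets of stable groups are stable. On a designated set of individually stable samples, this is the only constraint.

**Theorem 3.** *Let $\Delta$ be a simplicial complex on $\{1,\dots,N\}$ that contains all singletons. For every $H\ge1$ and $m\ge2$ there is an instance in which every single sample is stable, and a subset of the first $N$ samples is stable if and only if it belongs to $\Delta$.*

Proof: see Appendix B.

## 4 Complexity of sensitivity analysis

Theorem 2 of [1] expresses a single-sample modulus as a ratio of two gradient norms. At kinks, no formula computable in polynomial time can even tell whether the modulus is finite, unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.** *For instances with $H=1$ and rational entries:*

*(a) deciding whether $\kappa(I)<\infty$ is coNP-complete;*

*(b) deciding whether $\kappa(\{i\})<\infty$ for a given sample $i$ is $\Pi_2^p$-complete.*

*Both hardness results hold for the network $\sigma(\langle w_1,x\rangle)+\sigma(\langle w_2,x\rangle)$.*

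Proof: see Appendix C.

## 5 A toy example

The constant $2/3$ comes from one function with three ReLUs,
$$
\psi(u)=\big(2\sigma(u)-u\big)-2\sigma(u)-2\sigma(-u).
$$
In our examples $\psi$ is a term in a residual, and each ReLU is a kink of a different sample. Moving that sample shifts the argument of its ReLU. As written, $\psi(u)=-|u|$, so the residual can be decreased by moving $u$.

Give the three ReLUs signs $\tau=(\tau^0,\tau^+,\tau^-)$, and put
$$
\psi_\tau(u)=2\sigma_{\tau^0}(u)-u-2\sigma_{\tau^+}(u)-2\sigma_{\tau^-}(-u).
$$
The values $\psi_\tau(\pm1)$ are odd integers, and their sum is $2\big(\mathbf 1[\tau^0=0]-\mathbf 1[\tau^+=0]-\mathbf 1[\tau^-=0]\big)$. If both are positive, then $\tau^0=0$ and $\tau^\pm\neq0$. In that case $\psi_\tau(u)$ is $|u|$ when $\tau^+=\tau^-$, and $|u|\pm2u$ otherwise. Hence
$$
\min\{\psi_\tau(1),\psi_\tau(-1)\}\le-1\quad\text{unless }\tau\in\{(0,+,+),(0,-,-)\}.\tag{3}
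$$

We call these two patterns *blocked*. Without shifts, the signs are $(\operatorname{sgn}u,\operatorname{sgn}u,-\operatorname{sgn}u)$. This differs from each blocked pattern in at least two places. Blocking therefore takes two samples for three kinks.

## 6 Related work

The set-valued framework and the rule (1) come from [1]. That paper states its theorems for layerwise projections of the stationary set, and its proofs identify the stationary set with the zero-loss set used here. Koh et al. [3] and Basu et al. [4] study how well individual influences predict the effect of a group in smooth models. Laurent and von Brecht [5] showed that kinks are unavoidable at the non-flat local minima of hinge-loss ReLU networks. Li, Zhou and Yan [6] study how activation changes affect the sensitivity of finite training trajectories. We know of no earlier bound on the group size needed at kinks.

Lemma 7 below is a version of the graphical derivative criterion for the Lipschitz-like property [7, 8], obtained from the Mordukhovich criterion [9]. The maps $F_\tau$ are piecewise linearizations of the kind used by Griewank and Walther [10]. Using data points to impose equations on weights is familiar from hardness proofs for training, such as [11].

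For linear complementarity problems, coNP-hardness of the Lipschitz-like property follows from Dontchev and Rockafellar [12] and Coxson [13]. Theorem 4(a) is an analogue for training. Hardness is also known for Lipschitz constants at inference [14], for solution maps of parametric quadratic programs [15], and for stationarity testing [16]. To our knowledge, none of these results reaches the second level of the polynomial hierarchy.

## 7 Conclusion

Sensitivity analysis one sample at a time is sound at solutions without kinks. With $k$ transversal kinks, about $2k/3$ samples must be perturbed together to estimate the joint modulus, and that many are enough.

One question remains open for $H\ge2$. Groups of size $k+1$ certify that $\kappa(I)$ is finite, and we do not know whether size $\lfloor2k/3\rfloor+1$ already does. Our examples are worst cases, and we make no claim about how often training reaches such solutions.

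## Appendix A

This appendix proves Theorem 1. The map $F(x,w)=(f(x_i,w))_i$ is locally Lipschitz and directionally differentiable. The recursion in Definition 3 gives three facts.

* **(F1)** If points with sign vector $\tau$ tend to $(\bar x,\bar w)$, the directional derivatives of $F$ at these points tend to $F_\tau$, uniformly on bounded sets.
* **(F2)** For each $v$ there is a selection $s$ compatible with $\tau$ such that $\Phi_\tau(v)=J^sv$.
* **(F3)** If $\mu_i=t\bar x_i$ and $\mu_l=0$ for $l\ne i$, then $F_\tau(\mu,v)=\Phi_\tau(v)+ty_ie_i$. In particular, $\Phi_\tau$ attains $\pm e_i$ if $\gamma_i(\tau)<\infty$.

For (F3), note that this direction adds to each argument of $\sigma_\bullet$ the corresponding preactivation times $t$, which is zero at a kink.

**Lemma 5** (Mordukhovich criterion, [9, Theorem 9.40]). *Let $G$ have closed graph. Let $\mathcal N$ be the closed cone of limits of regular normals to $\operatorname{gph}G$ at points tending to $(\bar x,\bar w)$, where a regular normal is a vector having nonpositive inner product with every tangent vector. The Lipschitz modulus of $G$ at $(\bar x,\bar w)$, finite or not, equals*
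$$
\sup\{\|x^*\|\mid(x^*,-w^*)\in\mathcal N,\ \|w^*\|\le1\}.
$$

**Lemma 6.** *Prescribe signs for the kinks of sample $i$, and let $w^\nu\to\bar w$. There are $x_i^\nu\to\bar x_i$ such that, for large $\nu$, $f(x_i^\nu,w^\nu)=y_i$ and the kinks of $i$ have the prescribed signs.*

*Proof.* Regard the signs as numbers $\tau_j\in\{-1,0,1\}$ and take a compatible selection $s$. By Assumption 2 and the implicit function theorem, the equations $z_j^s(x_i,w^\nu)=\tau_j/\nu$ have solutions tending to $\bar x_i$. By induction over the layers, these are the true preactivations. Now multiply $x_i$ by $y_i/f(x_i,w^\nu)$. This factor tends to $1$, preserves all signs and restores the label. ∎

**Lemma 7.** *Let $\gamma(K)$ be the maximum of $\gamma_i(\tau)$ over $i\in K$ and $\tau$ visible to $K$. Then $\gamma(K)\le\kappa(K)$. If $K=I$ or $H=1$, then also $\kappa(K)\le\sqrt{|K|}\,\gamma(K)$.*

*Proof.* Let $\kappa>\kappa(K)$, and let $(x^\nu,w^\nu)\to(\bar x,\bar w)$ witness the visibility of $\tau$. Take $\mu$ supported on $i\in K$ with $\|\mu\|\le1$. For large $\nu$ and small $t>0$, the set $S(x^\nu+t\mu)$ has a point within $\kappa t$ of $w^\nu$. A cluster point $v^\nu$ of the difference quotients satisfies $\|v^\nu\|\le\kappa$ and $F'(x^\nu,w^\nu;\mu,v^\nu)=0$. By (F1), $\gamma_i(\tau)\le\kappa$.

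For the second claim, apply Lemma 5 to $S$ restricted to $X_K$. Let $(x^*,-w^*)$ be a limit of regular normals at points $(x^\nu,w^\nu)$. After passing to a subsequence, these points share a sign vector $\tau$, which is visible to $K$.

Take $(\mu,v)$ with $\mu$ supported in $K$ and $F_{\tau,l}(\mu,v)=0$ for $l\notin K$. Move from $(x^\nu,w^\nu)$ by $t(\mu,v)$, and then rescale each input $x_i$ with $i\in K$ by $y_i/f(x_i,w)$. The samples in $K$ are now fitted. If there are samples $l\notin K$, then $H=1$, so $f(\bar x_l,w^\nu+tv)=y_l+t\Phi_{\tau,l}(v)=y_l$ for small $t>0$. The resulting curve thus lies in the graph. Pairing its tangent with the normal and letting $\nu\to\infty$ gives
$$
\langle x^*,\mu\rangle-\sum_{i\in K}\lambda_iF_{\tau,i}(\mu,v)\le\langle w^*,v\rangle,\qquad\lambda_i=\langle x_i^*,\bar x_i\rangle/y_i.\tag{4}
$$
Assume $\gamma(K)<\infty$. Taking $\mu$ supported on one sample $i$, and $v$ with $F_\tau(\mu,v)=0$, we get $\|x_i^*\|\le\gamma(K)\|w^*\|$. Summing the squares over $i\in K$ finishes the proof. ∎

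When $H=1$, each kink preactivation at $(\bar x,\bar w+v)$ is a linear form $g_jv$, and the residual vector is exactly $\Phi_0(v)$ for small $v$. By Lemma 6, $\tau$ is then visible to $K$ if and only if there is a direction $\xi$ with
$$
\Phi_{0,l}(\xi)=0\ \text{ and }\ \operatorname{sgn}(g_j\xi)=\tau_j\quad\text{for all }l\notin K\text{ and all kinks }j\text{ of }l.\tag{5}
$$

**Lemma 8.** *Suppose that $\kappa(I)<\infty$, or that $H=1$ and $\kappa_{\lfloor k/2\rfloor+1}<\infty$. Then every $J^s$ has rank $n$.*

*Proof.* By Lemma 6, every sign vector is visible to $I$. In the first case, apply Lemma 7 and (F3) to the sign vectors without zeros.

In the second case, call $\tau$ *cheap* if it is visible to a group of size at most $|\operatorname{supp}\tau|/2$. Call it *deficient* if no compatible selection has rank $n$.

Suppose that $J^s$ has rank less than $n$. Put $\tau_j=0$ if $g_j$ vanishes on $\ker J^s$, and otherwise give $\tau_j$ the nonzero sign prescribed by $s_j$. Every compatible $s'$ has $\ker J^{s'}\supset\ker J^s$, so $\tau$ is deficient.

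Choose $\xi\in\ker J^s$ with $g_j\xi\ne0$ for all $j\in\operatorname{supp}\tau$. After replacing $\xi$ by $-\xi$ if necessary, at most half of these numbers have the wrong sign. A sample $l$ with no wrong kink has $\Phi_{0,l}(\xi)=J^s_l\xi=0$. By (5), $\tau$ is cheap.

Now let $\tau$ be a cheap deficient sign vector with largest support, and let $K$ and $\xi$ witness that it is cheap. For each sample $i$ the group $K\cup\{i\}$ is stable. By Lemma 7 and (F3), there is $v_i$ with $\Phi_\tau(v_i)=e_i$.

Let $P$ be the set of samples that have a kink of sign $0$. For $i\in P$, let $T_i$ consist of the kinks $j$ of sign $0$ that belong to $i$ or satisfy $g_jv_i\ne0$. Change $\tau_j$ on $T_i$ to $\operatorname{sgn}(g_jv_i)$, or to $+$ if that is zero. The new sign vector is deficient. It is visible to $K\cup\{i\}$, as (5) shows with $\xi+\delta v_i$ for small $\delta>0$. If $|T_i|\ge2$ it would be cheap, contradicting maximality.

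Hence $T_i=\{j(i)\}$, where $j(i)$ is the only kink of $i$ with sign $0$. Choose the compatible selection $s$ with $s_{j(i)}=1$ exactly when $g_{j(i)}v_i>0$. For $i\in P$ we have $J^sv_i=\Phi_\tau(v_i)=e_i$. For $i\notin P$, the vector $J^sv_i-e_i$ is supported in $P$. So $J^s$ has rank $n$, which contradicts deficiency. ∎

***Proof of Theorem 1.*** By Lemma 7 with $K=I$, it suffices to bound each $\gamma_i(\tau)$. Let $b=|\operatorname{supp}\tau|$. Lemma 6 with $w^\nu=\bar w$ shows that $\tau$ is visible to the group formed by $i$ and the samples that have a kink of nonzero sign. Thus $\gamma_i(\tau)\le\kappa_{b+1}$. This proves the first claim, and it gives the bound needed for (2) when $b\le2k/3$.

Now let $b>2k/3$ and $q=\lfloor2k/3\rfloor+1$. We may assume $\kappa_q<\infty$, so Lemma 8 applies.

*Choice of the group.* Let $R$ be the set of samples other than $i$ that have no kink of sign $0$. Fix a selection $s$ compatible with $\tau$, and let $\Lambda$ be the common kernel of the rows $J_l^s$ with $l\in R$. For a kink $j$ of a sample in $R$, put $g_j=\nabla_wz_j^s(\bar x,\bar w)$. Call $j$ *stuck* if $g_j$ vanishes on $\Lambda$.

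Choose $\xi\in\Lambda$ with $g_j\xi\ne0$ for every such kink that is not stuck. Choose its sign so that at most half of these kinks are *wrong*, meaning $\operatorname{sgn}(g_j\xi)=-\tau_j$. Let $K$ consist of $I\setminus R$ and the samples with a wrong kink. Then
$$
|K|\le1+(k-b)+b/2<1+2k/3,
$$
so $|K|\le q$.

*A visible sign vector.* For a kink $j$ of a sample $l\notin K$, we have $\sigma(g_j\xi)=s_jg_j\xi$. By induction over the layers, the directional derivatives of $z_j$ and $f(\bar x_l,\cdot)$ at $\bar w$ along $\xi$ are $g_j\xi$ and $J_l^s\xi=0$.

We claim that there are weights $w(t)=\bar w+t\xi+o(t)$ that fit every unperturbed sample outside $K$. If $H=1$, take $\bar w+t\xi$. If $\kappa(I)<\infty$, first rescale all inputs so that $\bar w+t\xi$ is a solution. The inputs outside $K$ move by $o(t)$. Moving them back changes the solution by $o(t)$, by the Lipschitz-like property.

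Apply Lemma 6 to the samples in $K$, with weights $w(t)$ and the signs given by $\tau$. Along a sequence $t\downarrow0$ we obtain a sign vector $\tau'$ that is visible to $K$ and differs from $\tau$ only at stuck kinks. By Lemma 7, $\gamma_i(\tau')\le\kappa_q$.

*Stuck kinks do not matter.* Suppose $F_{\tau'}(\mu,v)=0$ with $\mu$ supported on $i$. By (F2), $v$ lies in the common kernel $\Lambda'$ of the rows $J_l^{s'}$, $l\in R$, for a selection $s'$ that differs from $s$ on these samples only at stuck kinks. Changing the slope at a stuck kink has no effect on vectors in $\Lambda$, again by induction over the layers. So $\Lambda\subset\Lambda'$.

Both spaces have codimension $|R|$ by Lemma 8. Hence $v\in\Lambda$, that is, $F_{\tau,l}(\mu,v)=0$ for $l\in R$. For $l\notin R$ we have $F_{\tau,l}=F_{\tau',l}$. Therefore $F_\tau(\mu,v)=0$, and $\gamma_i(\tau)\le\gamma_i(\tau')\le\kappa_q$. ∎

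## Appendix B

This appendix proves Theorems 2 and 3. We first encode a piecewise linear computation in a data set for two neurons.

A *program* has inputs $u$ and gate values $t_1,\dots,t_k$, collected in $\theta=(u,t)\in E$. It computes
$$
t_j=\sigma(\langle b_j,\theta\rangle)\quad(1\le j\le k),\qquad h(u)=\langle b_0,\theta\rangle,
$$
where $b_j$, for $j\ge1$, involves only $u$ and earlier gates. Let $h_\tau$ be the output when gate $j$ uses $\sigma_{\tau_j}$.

Take the network $\sigma(\langle w_1,x\rangle)+\sigma(\langle w_2,x\rangle)$. Its input space is $E$ extended by new orthonormal vectors $\rho_0$ and $\rho_j,\rho_j',\eta_j$ for $1\le j\le k$. The weights $(\bar w_1,\bar w_2)$ vanish on $E$. They take the values $(1,-2)$ on each $\rho_j$, $(1,-4)$ on each $\rho_j'$, and $(1,1)$ on each $\eta_j$.

Write nearby weights as $(\bar w_1+\alpha,\bar w_2+\beta)$, and regard $\alpha,\beta$ as linear forms. Let $\theta$ be the component of $\alpha$ in $E$, and let $\mathbf t_j\in E$ be the coordinate vector of $t_j$. The data set has a block of six samples for each gate $j$, followed by two output samples.

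| Input | Preactivations at $\bar w$ | Label | Residual near $\bar w$ |
|---|---|---|---|
| $\rho_j$ | $(1,-2)$ | 1 | $\alpha(\rho_j)$ |
| $\rho_j'$ | $(1,-4)$ | 1 | $\alpha(\rho_j')$ |
| $\eta_j+\rho_j-\mathbf t_j$ | $(2,-1)$ | 2 | $\alpha(\eta_j)+\alpha(\rho_j)-t_j$ |
| $\eta_j$ | $(1,1)$ | 2 | $\alpha(\eta_j)+\beta(\eta_j)$ |
| $\chi_j-\eta_j$ | $(-1,1)$ | 1 | $\beta(\chi_j)-\beta(\eta_j)$ |
| $\chi_j:=b_j+\rho_j-\rho_j'$ | $(0,2)$ | 2 | $\sigma(\alpha(\chi_j))+\beta(\chi_j)$ |
| $\rho_0$ | $(1,-2)$ | 1 | $\alpha(\rho_0)$ |
| $x_*:=\rho_0+b_0$ | $(1,-2)$ | 1 | $\alpha(\rho_0)+\langle b_0,\theta\rangle$ |

There are $6k+2$ samples and one kink for each gate. Both assumptions hold, since $\bar w_1\ne0$.

**Lemma 9.** *This instance has the following properties.*

*(a) If $\tau$ is visible to $K$, there is $\theta$ with $\tau_j=\operatorname{sgn}\langle b_j,\theta\rangle$ for every block $j$ disjoint from $K$. The sign vectors visible to $\{*\}$ are exactly those that occur when the program is run on some input.*

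*(b) Let $0<\delta\le1$. If $h_\tau$ takes a value $\ge\delta$ and a value $\le-\delta$ on the unit ball, then $\gamma_i(\tau)\le C/\delta$ for every sample $i$. Here $C$ depends only on $\dim E$ and a bound on the $b_j$.*

*(c) For $e=\pm1$, we have $\|x_*\|\,\gamma_*(\tau)\ge\inf\{\|u\|\mid h_\tau(u)=e\}$.*

*Proof.* The first five residuals of block $j$ vanish exactly when
$$
\alpha(\rho_j)=\alpha(\rho_j')=0,\qquad\alpha(\eta_j)=t_j,\qquad\beta(\eta_j)=\beta(\chi_j)=-t_j .
$$
For any $\theta$ these equations can be solved using only the coordinates of block $j$, with $\beta(\rho_j)$ used for the last one. The sixth residual is then $\sigma(\langle b_j,\theta\rangle)-t_j$, and the kink preactivation is $\langle b_j,\theta\rangle$. With (5), this proves (a).

In the system $F_\tau(\mu,v)=0$ with $\|\mu\|\le1$, the function $\sigma$ is replaced by $\sigma_{\tau_j}$. Each residual and each kink argument also receives a bounded constant. Given $u$, solve all equations except that of $x_*$ in order, setting unused coordinates to zero. The solution is continuous in $u$ and has norm at most $C(1+\|u\|)$. Since each $\sigma_{\tau_j}$ is 1-Lipschitz, the remaining residual differs from $h_\tau(u)$ by at most $C$. As $h_\tau$ is positively homogeneous, this residual takes both signs on the ball of radius $2C/\delta$. It therefore vanishes somewhere in that ball, which proves (b).

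For (c), take $\mu_*=-e\,x_*$. The system then forces $h_\tau(u)=e$. ∎

**Lemma 10.** *The instance extends to every depth $H\ge1$ and width $m\ge2$ with the same kinks. Each $\kappa(K)$ changes by at most a factor depending only on $\bar w$, $H$ and $m$.*

*Proof.* Give the extra first-layer neurons the weight vector that is $0$ on $E$, $-3$ on each $\rho_j$, and $-1$ on each $\rho_j'$ and $\eta_j$. They are strictly inactive on every sample. In each later layer, give the first neuron weights $+1$ and the other neurons weights $-1$. Let $a=\mathbf 1$.

Near this point the network computes $\sigma(\langle c_1w_1,x\rangle)+\sigma(\langle c_2w_2,x\rangle)$, where $c_1,c_2$ are positive products of later weights. The map $w\mapsto(c_1w_1,c_2w_2)$ is a submersion. In smooth local coordinates, the new solution set is thus the product of the old one with a fixed Euclidean space. Such coordinates are locally bi-Lipschitz. ∎

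It now suffices to prove both theorems for $H=1$ and $m=2$.

***Proof of Theorem 2.*** Write $|u_0|=2\sigma(u_0)-u_0$. For $0\le\varepsilon\le1$, use the program
$$
h(\zeta,u_0,\dots,u_r)=\varepsilon\zeta+|u_0|+\sum_{l=1}^r\psi(u_l),
$$
where each copy of $\psi$ has its own three gates, as in Section 5. There are $3r+1$ gates and $18r+8$ samples. The constants $c,C>0$ below depend only on $r$.

Call $\tau$ *bad* if all $r$ copies of $\psi$ are blocked. By Lemma 9(a) and Section 5, a group to which a bad sign vector is visible meets two blocks of every copy. It therefore contains at least $2r$ samples other than $x_*$.

Every $h_\tau$ takes the value $1$ at one of the two unit vectors on the $u_0$-axis. If $\tau$ is not bad, it also takes a value $\le-1$ at a unit vector, by (3). Lemma 9(b) gives $\gamma_i(\tau)\le C$ in this case. If $\varepsilon>0$, the input $\zeta$ gives $\gamma_i(\tau)\le C/\varepsilon$ for every $\tau$.

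Let $\hat\tau$ be $0$ at the gate of $u_0$ and $(0,-,-)$ on every copy of $\psi$. Then
$$
h_{\hat\tau}=\varepsilon\zeta+\sum_{l=0}^r|u_l| .
$$
Lemma 9(c) with $e=-1$ gives $\gamma_*(\hat\tau)\ge c/\varepsilon$, and $\gamma_*(\hat\tau)=\infty$ if $\varepsilon=0$. Taking $\varepsilon=0$ and applying Lemma 7 proves (b).

For (a), let $\varepsilon>0$ and multiply $x_*$ and its label by $\varepsilon$. This multiplies each $\gamma_*(\tau)$ by $1/\varepsilon$. It leaves visibility and all other costs unchanged. A group of at most $2r$ samples either omits $x_*$ or sees no bad sign vector. In both cases Lemma 7 gives $\kappa(K)\le C/\varepsilon$. The same lemma gives $c/\varepsilon^2\le\kappa(I)<\infty$. A small enough $\varepsilon$ proves (a). The factor in Lemma 10 does not depend on $\varepsilon$, because $\bar w$ does not. ∎

***Proof of Theorem 3.*** Let $T_1,\dots,T_r$ be the maximal faces of $\Delta$. Introduce inputs $\omega_1,\dots,\omega_N$ and put $\Omega_l=\sum_{i\notin T_l}\omega_i$. For a large constant $L$, use the program
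$$
h=L\sum_{i=1}^Ni\,\omega_i+|u_0|+\sum_{l=1}^r\big(|u_l|-2\sigma(u_l+\Omega_l)-2\sigma(-u_l+\Omega_l)\big),
$$
again with $|u|=2\sigma(u)-u$.

For each $i$, add a pair of samples built like the output pair, with a new vector in place of $\rho_0$ and the coordinate vector of $\omega_i$ in place of $b_0$. Fitting this pair forces $\omega_i=0$. Its second member is sample $i$ of the theorem. Lemma 10 is unaffected. Lemma 9(b) holds with $h_\tau$ restricted to $\omega=0$, because the new equations only assign bounded values to $\omega$.

Let $K$ be a face of $\Delta$, or any single sample of the data set. There is an $l$ such that $K$ meets no pair with index outside $T_l$, and meets at most one block of the $l$-th summand. All nearby weights that fit the samples outside $K$ have $\Omega_l=0$. So this summand is not blocked at any sign vector visible to $K$. By (3) and Lemmas 9(b) and 7, $K$ is stable.

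Now let $K\subset\{1,\dots,N\}$ be a non-face, so that $|K|\ge2$. On $\mathbb R^K$, each $\Omega_l$ is nonzero and is not proportional to $\sum_ii\,\omega_i$. Hence there is a ball in $\mathbb R^K$ on which $\sum_ii\,\omega_i$ changes sign and no $\Omega_l$ vanishes. With $u=0$, the function $h$ is linear on this ball, and it changes sign there if $L$ is large. One value of $L$ serves all the finitely many non-faces.

Run the program at $u=0$ and a zero of $h$ in this ball. By (5), the resulting sign vector $\tau$ is visible to $K$. Every summand is blocked, and $h_\tau=\ell(\omega)+\sum_{l=0}^r|u_l|$ for a linear form $\ell$ with $\ell(e_i)\ne0$ for some $i\in K$. The directions $\mu_i=\pm\bar x_i$ force $\omega=\mp e_i$. For one of the two signs, the equation $h_\tau=0$ has no solution. Thus $\gamma_i(\tau)=\infty$, and $K$ is not stable. ∎

## Appendix C

This appendix proves Theorem 4. For the instance built from a program, Lemmas 6, 7 and 9 give two equivalences:
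$$
\kappa(I)<\infty\iff\text{every }h_\tau\text{ takes both signs},\tag{6}
$$
$$
\kappa(\{*\})<\infty\iff h\text{ has no local minimum and no local maximum}.\tag{7}
$$
For (7), note that if $\tau$ occurs at the input $u$, then $h(u+u')=h(u)+h_\tau(u')$ for small $u'$.

***Proof of Theorem 4(a).*** *Hardness.* Exact Cover asks whether some of the given nonempty sets $A_j$ partition $\{1,\dots,N\}$. It is NP-complete [17]. Use
$$
h=|u_0|+\sum_{l=1}^Nu_l-\sum_j\sigma\Big(\sum_{l\in A_j}u_l\Big).
$$
Every $h_\tau$ takes positive values on the $u_0$-axis. An exact cover gives a sign vector with $h_\tau=|u_0|$.

Conversely, suppose $h_\tau\ge0$. For $u_0=0$ we have $h_\tau(u)+h_\tau(-u)=-\sum_{\tau_j=0}|\sum_{l\in A_j}u_l|$, so no set has sign $0$. Then $h_\tau$ is linear and nonnegative on $\{u_0=0\}$, and so vanishes there. The sets with sign $+$ form an exact cover. By (6), $\kappa(I)=\infty$ exactly when an exact cover exists.

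*Membership.* We claim that $\kappa(I)=\infty$ if and only if there are $\tau$ and $\lambda\ne0$ with
$$
\langle\lambda,\Phi_\tau(v)\rangle\ge0\quad\text{for all }v.\tag{8}
$$
If (8) holds, then $\Phi_\tau$ misses one of the vectors $\pm e_i$, so $\kappa(I)=\infty$ by (F3) and Lemma 7. If $\kappa(I)=\infty$, the closed cone $\mathcal N$ contains some $(x^*,0)$ with $x^*\ne0$. Inequality (4) then holds for all $(\mu,v)$. It forces $\lambda\neq0$, and setting $\mu=0$ gives (8).

A kink $j$ of sign $0$ contributes $\lambda_ia_j\sigma(g_jv)$ to (8), where $i$ is its sample and $a_j$ is the output weight of its neuron. If $\lambda_ia_j<0$, changing $\tau_j$ to $-$ preserves (8). We may therefore assume that all these coefficients are nonnegative. The left side of (8) is then convex, and (8) says that $0$ is a subgradient at the origin:
$$
\lambda^\top J^s+\sum_{\tau_j=0}\pi_jg_j=0\quad\text{for some }0\le\pi_j\le\lambda_ia_j .
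$$
Here $s$ is the compatible selection that is $0$ at the kinks of sign $0$. Given $\tau$, the existence of such $(\lambda,\pi)$ with $\lambda\ne0$ is decided by $2n$ linear programs. So $\tau$ is a polynomial certificate that $\kappa(I)=\infty$. ∎

***Proof of Theorem 4(b).*** *Membership.* The modulus $\kappa(\{i\})$ is finite if and only if $F_\tau(\mu,\cdot)=0$ is solvable for every $\tau$ visible to $\{i\}$ and each of the $2d$ signed coordinate directions $\mu_i$. Necessity follows from Lemma 7. For sufficiency, (4) then bounds each coordinate of $x^*$ by a constant times $\|w^*\|$.

By (5), visibility of a given $\tau$ is a linear feasibility problem. Solvability is in NP: guess the signs of the kink arguments and solve a linear program. The problem is therefore in $\Pi_2^p$.

*Hardness.* Deciding $\forall e\,\exists e'\,\varphi(e,e')$ for a formula $\varphi$ in conjunctive normal form is $\Pi_2^p$-complete [18]. Encode truth values by $\pm1$. For real vectors $u,u'$, give the literals the values $\pm u_l$ and $\pm u'_l$, and put
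$$
\Psi(u,u')=\min_{\text{clauses }Q}\ \max_{\ell\in Q}\sigma(\ell),\qquad P(u)=\max_l|u_l|-\min_l|u_l|,
$$
$$
h=|u_0|+3P(u)+\|u'\|_\infty-2\Psi(u,u').
$$
Since $\max(c,c')=c+\sigma(c'-c)$, the function $h$ has a program of polynomial size. It has no local maximum, because of the term $|u_0|$. By (7), it remains to show that $h$ has a local minimum exactly when the sentence is false.

Suppose that some $e$ has no satisfying $e'$. Then $\Psi=0$ near $(e,0)$, since a positive value would give a satisfying assignment. So $(u_0,u,u')=(0,e,0)$ is a local minimum.

Suppose that the sentence is true, and consider a local minimum. There $u_0=0$, and $h=0$ by positive homogeneity. Also $P(u)=0$. Otherwise, shrinking the entries of $u$ of largest absolute value by a small $\delta$ would lower $3P$ by $3\delta$ and change $2\Psi$ by at most $2\delta$.

Hence $\|u'\|_\infty=2\Psi$. If $u'\ne0$, slightly shrinking its entries of largest absolute value lowers $\|u'\|_\infty$. It does not lower $\Psi$, because the positive literals that change stay above $\Psi$. So $u'=0$.

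Now $u=ce$ for some $c\ge0$ and some vector $e$ of signs. Let $e'$ satisfy $\varphi(e,e')$. At the nearby point $(0,\max(c,\delta)e,\delta e')$ we have $\Psi\ge\delta$, so $h\le-\delta<0$. This contradicts local minimality. ∎
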